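# A CRITERION FOR STRONG STATIONARITY IN THE CONTROL OF THE OBSTACLE PROBLEM WITH STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Obstacle Problem, State Constraints, Strong Stationarity, Capacity.

**AMS Subject Classification:** 49K21, 49J40, 31C15.

**Abstract**

We study the optimal control of the elliptic obstacle problem with convex constraints on both the state and the control. In dimension $n\ge2$ we prove that local solutions are strongly stationary under two assumptions: a linearized Slater condition, in a space whose norm is the $H^1$-norm near the contact set, and a compactness condition for the adjoint states on the biactive set. The latter holds, for instance, whenever the normal cone to the control set is finite dimensional. No linear independence of the constraints is needed. For state constraints without interior points we give explicit conditions with an $L^2$ multiplier, when the obstacle and the source term vanish, $0$ is an admissible state and $0$ is interior to the control set. Examples show that the dimension, compactness and interiority assumptions of the main theorem cannot be removed.

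## 1 Introduction

This paper deals with first order conditions for the following problem $(\mathcal P)$:

$$\min\Big\{J(y,u)=\frac12\int_\Omega (y-y_d)^2dx+\frac M2\int_\Omega u^2dx\Big\} \tag{1.1}$$

subject to $y\in V=H_0^1(\Omega)$, $y\ge\psi$, and

$$a(y,\varphi-y)\ge (u+f,\varphi-y)\qquad\forall\varphi\in V,\ \varphi\ge\psi, \tag{1.2}$$

$$u\in U_{ad},\qquad y\in K. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$ is bounded and open, $f,y_d\in L^2(\Omega)$ and $M>0$. The sets $K\subset V$ and $U_{ad}\subset L^r(\Omega)$, $2\le r<\infty$, are closed and convex. Local solutions are understood in the topology of $L^r(\Omega)$. The form

$$a(y,\varphi)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_j\varphi+\sum_i b_i\,\partial_iy\,\varphi+c\,y\varphi\Big)dx$$

has bounded measurable coefficients, is uniformly elliptic and is coercive on $V$. We denote the associated operator by $A$. The obstacle satisfies $\psi\in H^1(\Omega)$, $\psi^+\in V$ and $A\psi\in L^2(\Omega)$.

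The solution $y=S(u)$ of (1.2) is the least function $y\in V$ with $y\ge\psi$ and $Ay\ge u+f$. It is characterized by

$$Ay=u+f+\xi,\qquad y\ge\psi,\qquad 0\le\xi\in L^2(\Omega),\qquad (y-\psi,\xi)=0 \tag{1.4}$$

(see [19, Chapter 4]).

Bergounioux and Tiba [4, Theorem 3.3] obtained an optimality system for $(\mathcal P)$ when $\psi=f=0$, $r=2$, $0\in K$ and $0\in\operatorname{Int}U_{ad}$. Their adjoint equation contains a generalized derivative of a normal cone mapping, defined through limits of sequences. As observed in [15], it is unclear how much information this object carries. Other early work on state constraints includes He [12] and Bergounioux [2].

The strongest of the usual dual conditions is *strong stationarity*: the adjoint state lies in the critical cone, and the multiplier of the obstacle lies in the dual cone (see [9] for the hierarchy of these conditions). The closest results are the following.

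- Mignot [13] and Mignot and Puel [14] proved strong stationarity without the constraints (1.3).
- Wachsmuth [20] proved it without state constraints, for boxes $u_a\le u\le u_b$ with $H^1$ bounds such that $u_a\le0<u_b$ quasi-everywhere (see also [5, Theorem 2.8]). He gave counterexamples for other boxes.
- Neitzel and Wachsmuth [15] treated the constraint $y\le y_b$ for $n=2,3$ under a Slater condition. They proved strong stationarity without control constraints, and only C-stationarity with them.

In finite dimensions, strong stationarity may fail even for linear constraints, unless a linear independence condition holds [17].

Our main result, Theorem 3.1, gives strong stationarity for $n\ge2$ with both kinds of constraints present. It requires a linearized Slater condition, in a space which allows pointwise constraints away from the contact set, and a compactness condition (H2) on the biactive set. Without the Slater condition it holds in Fritz John form, as long as $K$ has interior points in that space. Condition (H2) covers balls, any finite family of linear constraints, constraints given by a compact operator with a Slater point, and the boxes of [20] (Theorem 3.2). To our knowledge the result is new even for $K=V$ and two linear control constraints, a case in which it is false for $n=1$.

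The proof rests on the fact that points have zero capacity. The reaction of the obstacle can be concentrated on sets which are too small to affect the state, yet thick enough to detect the sign of the adjoint state. Such sets come from homogenization in perforated domains [6, 7]. Harder and Wachsmuth used homogenization to study limiting normal cones to the complementarity set [10]. They also combined the multipliers of convex subproblems to prove M-stationarity in Lebesgue spaces [11]. We borrow both ideas.

Section 2 provides multipliers for convex pieces of the linearized problem, and Section 3 combines them. Section 4 returns to the hypotheses of [4], where $K$ may have no interior point, and gives explicit conditions in place of the generalized derivative. Section 5 shows that these hypotheses alone do not imply strong stationarity.

We write $|\cdot|$ for the $L^2(\Omega)$-norm, $(\cdot,\cdot)$ for the integral of a product, and $\langle\cdot,\cdot\rangle$ for other duality pairings. The dual cone of $\mathcal C\subset V$ is $\mathcal C^+=\{\eta\in V':\langle\eta,z\rangle\ge0\ \forall z\in\mathcal C\}$.

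## 2 Restriction of the Problem to Convex Pieces

We fix an admissible pair $[y^*,u^*]$, with $\xi^*$ given by (1.4). We put $g=y^*-y_d$ and $T=\mathbb R_+(U_{ad}-u^*)$, and we denote by $N\subset L^{r'}(\Omega)$ the normal cone to $U_{ad}$ at $u^*$.

The capacity is that of $H^1(\mathbb R^n)$, and Sobolev functions are identified with quasi-continuous Borel representatives. We use three standard facts [1]:

- an inequality between such functions which holds a.e. in an open set holds quasi-everywhere (q.e.) in it;
- a convergent sequence in $V$ has a subsequence converging q.e.;
- $\operatorname{cap}\{|v|>s\}\le s^{-2}|v|_{H^1}^2$.

Let $Z=\{y^*=\psi\}$ be the contact set and $Z_s\subset Z$ the fine support of $\xi^*$. Thus, for $0\le v\in V$, we have $(\xi^*,v)=0$ if and only if $v=0$ q.e. on $Z_s$ [9, 16]. The biactive set is $Z_b=Z\setminus Z_s$, and the critical cone is

$$\mathcal C=\{z\in V:\ z\ge0\text{ q.e. on }Z,\ z=0\text{ q.e. on }Z_s\}.$$

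By Mignot's theorem ([13], see also [15, Theorem 2.9]), $S:V'\to V$ is directionally differentiable at $u^*$. The derivative $S':V'\to V$ is Lipschitz and positively homogeneous, and $z=S'(h)$ is characterized by

$$z\in\mathcal C,\qquad \eta=Az-h\in\mathcal C^+,\qquad\langle\eta,z\rangle=0. \tag{2.1}$$

The derivative of the reduced cost is $j(h)=(g,S'(h))+M(u^*,h)$.

In this section and in the next one we make the following assumption on the state constraint.

**(H1)** *There is a smooth open set $D$, possibly empty, with $\overline D\subset\Omega$, such that:*

- *$y^*-\psi$ is bounded below by a positive constant near $\overline D$;*
- *$r>n/2$ if $D\ne\emptyset$;*
- *the set $\widehat K=(K-y^*)\cap X$ has nonempty interior in $X=\{z\in V:\ Az|_D\in L^r(D)\}$.*

The norm of $X$ is $|z|_V+|Az|_{L^r(D)}$. For $D=\emptyset$, (H1) says that $K$ has an interior point in $V$.

Let $W=\{h\in V':h|_D\in L^r(D)\}$, with norm $|h|_{V'}+|h|_{L^r(D)}$. This is a closed subspace of $V'\times L^r(D)$. Hence $W$ and $X=A^{-1}W$ are reflexive, and every element of $W'$ has the form

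$$h\mapsto\langle h,v\rangle+\int_Dhw,\qquad v\in V,\ w\in L^{r'}(D).$$

We identify it with the function $p=v+w\in L^{r'}(\Omega)$. This is legitimate: if $v+w=0$, then $v\in H_0^1(D)$, and approximating $v$ in $C_c^\infty(D)$ shows that the functional vanishes. Note that $p$ is of class $H^1$ in $\Omega\setminus\overline D$, so its values q.e. on $Z$ are well defined.

Fix $\theta\in C_c^\infty(\Omega)$, equal to $1$ near $\overline D$ and supported in the neighbourhood given by (H1). Take $\theta=0$ if $D=\emptyset$. The map $p\mapsto\tilde p=(1-\theta)p$ is continuous from $W'$ to $V$, and $\tilde p=p$ q.e. on $Z$. Since $\pm\theta v\in\mathcal C$ for all $v\in V$, every $\eta\in\mathcal C^+$ satisfies $\theta\eta=0$. Consequently

$$\mathcal C^+\subset W,\qquad\langle\eta,p\rangle=\langle\eta,\tilde p\rangle\quad(\eta\in\mathcal C^+),\qquad AS'(h)=h\ \text{ in }D.$$

In particular $S':W\to X$ is Lipschitz.

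The primal optimality condition and the linearized Slater condition read as follows.

**(B)** *There is no $h\in T$ with $j(h)<0$ and $S'(h)\in\operatorname{Int}\widehat K$.*

**(S)** *There is $h_0\in T$ with $S'(h_0)\in\operatorname{Int}\widehat K$.*

Fix $\hat z\in\operatorname{Int}\widehat K$, with $\hat z=S'(h_0)$ when (S) holds, and set

$$\Gamma=\{(\lambda,\nu)\in\mathbb R_+\times X':\ \nu\le0\text{ on }\widehat K,\ \ \lambda-\langle\nu,\hat z\rangle=1\}.$$

If $\widehat K$ contains the ball of centre $\hat z$ and radius $\rho$, then $\nu\le0$ on $\widehat K$ implies $\rho|\nu|_{X'}\le-\langle\nu,\hat z\rangle$. Therefore $\Gamma$ is convex and weakly compact, and $\lambda\le1$ on $\Gamma$.

**Theorem 2.1** *Assume (H1). Every local solution of $(\mathcal P)$ satisfies (B), and (B) implies*

$$\max_{(\lambda,\nu)\in\Gamma}\big[\lambda j(h)+\langle\nu,S'(h)\rangle\big]\ge0\qquad\forall h\in T. \tag{2.2}$$

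*Proof.-* Let $h\in T$, $z=S'(h)$ and $y_t=S(u^*+th)$. As $S(u)$ is the least supersolution above $\psi$, we have pointwise

$$|y_t-y^*|\le t\,A^{-1}|h|. \tag{2.3}$$

If $D\ne\emptyset$, then $A^{-1}$ is bounded from $L^r(\Omega)$ to $L^\infty(\Omega)$ [8, Theorem 8.15]. For small $t$ we get $y_t>\psi$ in $D$, hence $A(y_t-y^*)=th=tAz$ in $D$. Thus $(y_t-y^*)/t\to z$ in $X$. If $z\in\operatorname{Int}\widehat K$, convexity gives $y_t\in K$ for small $t$, and local optimality gives $j(h)\ge0$. This proves (B).

Now assume (B). If $j(h)\ge0$, take $(\lambda,\nu)=(1,0)$ in (2.2). Otherwise the ray $\{sz:s>0\}$ does not meet $\operatorname{Int}\widehat K$, and there is $\nu\ne0$ with $\sup_{\widehat K}\nu\le\inf_{s>0}s\langle\nu,z\rangle$. Since $0\in\widehat K$, this forces $\langle\nu,z\rangle\ge0$ and $\nu\le0$ on $\widehat K$. A positive multiple of $(0,\nu)$ belongs to $\Gamma$. ∎

We look for $(\lambda,\nu,p,\mu)\in\Gamma\times W'\times V'$ satisfying the adjoint equation and the maximum principle:

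$$\langle Az,p\rangle=\lambda(g,z)+\langle\nu,z\rangle-\langle\mu,z\rangle\qquad\forall z\in X, \tag{2.4}$$

$$(\lambda Mu^*+p,\,u-u^*)\ge0\qquad\forall u\in U_{ad}. \tag{2.5}$$

For $h\in L^r(\Omega)$ and $z,\eta$ as in (2.1), equation (2.4) yields

$$\lambda j(h)+\langle\nu,z\rangle=\langle\mu,z\rangle+\langle\eta,\tilde p\rangle+(\lambda Mu^*+p,h). \tag{2.6}$$

The complementarity in (2.1) becomes automatic when $z$ and $\eta$ range over mutually orthogonal cones. This leads to the next result.

**Theorem 2.2** *Assume (H1) and (B). There is $R>0$ with the following property. For every convex cone $\mathcal Q\subset\mathcal C^+$ containing $0$, there exists $(\lambda,\nu,p,\mu)\in\Gamma\times W'\times V'$ satisfying (2.4), (2.5), $|p|_{W'}+|\mu|_{V'}\le R$ and*

$$\langle\eta,\tilde p\rangle\ge0\quad\forall\eta\in\mathcal Q,\qquad\qquad\langle\mu,z\rangle\ge0\quad\forall z\in\mathcal C\cap\mathcal Q^\perp. \tag{2.7}$$

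*Proof.-* Let $z\in\mathcal C\cap\mathcal Q^\perp\cap X$, $\eta\in\mathcal Q$ and $h\in T$. By (2.1), $z=S'(Az-\eta)$, so that $|S'(h)-z|_X\le C|Az-\eta-h|_W$. Since $\Gamma$ is bounded, (2.2) gives a constant $R_0$, independent of $\mathcal Q$, such that

$$\max_{(\lambda,\nu)\in\Gamma,\ |p|_{W'}\le R_0}\Big[\lambda(g,z)+\lambda M(u^*,h)+\langle\nu,z\rangle-\langle Az-\eta-h,p\rangle\Big]\ge0 .$$

The bracket is bilinear in $(\lambda,\nu,p)$ and $(z,\eta,h)$. The first triple ranges over a weakly compact convex set and the second over a convex cone. By the minimax theorem [18], a single triple $(\lambda,\nu,p)$ makes the bracket nonnegative for all $(z,\eta,h)$. Letting only one of $h,\eta,z$ be nonzero, we obtain (2.5), the first part of (2.7), and

$$\mu_0(z):=\lambda(g,z)+\langle\nu,z\rangle-\langle Az,p\rangle\ge0\qquad\forall z\in\mathcal C\cap\mathcal Q^\perp\cap X.$$

For $z\in X$, the functions $\pm\theta z$ belong to this last cone, so $\mu_0(z)=\mu_0((1-\theta)z)$. Multiplication by $1-\theta$ is bounded from $V$ to $X$ and preserves $\mathcal C\cap\mathcal Q^\perp$. Hence $\langle\mu,z\rangle=\mu_0((1-\theta)z)$ defines an extension $\mu\in V'$ of $\mu_0$. It is bounded independently of $\mathcal Q$ and satisfies (2.4) and (2.7). ∎

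**Remark 2.1** For a Borel set $E\subset Z$, put

$$\mathcal C_E=\{z\in\mathcal C:z=0\text{ q.e. on }E\},\qquad\mathcal L_E=\{v\in V:v=0\text{ q.e. on }Z_s,\ v\ge0\text{ q.e. on }E\}.$$

The closed convex cone $\mathcal L_E$ contains $\mathcal C$ and $-\mathcal C_E$. So $\mathcal L_E^+$ lies in $\mathcal C^+$ and annihilates $\mathcal C_E$. If $\mathcal Q\supset\mathcal L_E^+$, then (2.7) and the bipolar theorem give $\tilde p\in\mathcal L_E$. If $\mathcal Q=\mathcal L_E^+$, we also have $\mu\ge0$ on $\mathcal C_E$.

## 3 Strong Stationarity with State and Control Constraints

The choice $E=\emptyset$ in Remark 2.1 gives the right sign for $\mu$, and $E=Z$ gives the right sign for $p$. We need both signs for the same multipliers. The first lemma shows that little is lost on $\mu$ when $E$ has small capacity. It does not use (H1).

**Lemma 3.1** *Let $z\in\mathcal C$ and $\varepsilon>0$. There is $\delta>0$ such that, for every Borel set $E\subset Z$ with $\operatorname{cap}E\le\delta$, some $z'\in\mathcal C_E$ satisfies $z-z'\in\mathcal C$ and $|z-z'|_V\le\varepsilon$.*

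*Proof.-* Choose a truncation $z_L=\max(-L,\min(z,L))$ with $|z-z_L|_V\le\varepsilon/2$. If $\operatorname{cap}E_k\to0$, there are $w_k\to0$ in $H^1(\mathbb R^n)$ with $0\le w_k\le1$ and $w_k=1$ q.e. on $E_k$. We have

$$|\nabla(w_kz_L)|\le L|\nabla w_k|+w_k|\nabla z_L|,$$

so $w_kz_L\to0$ in $V$ by dominated convergence. The function $z'=(1-w_k)z_L$ vanishes q.e. on $E_k$ and satisfies $0\le z'\le z$ q.e. on $Z$. It has the required properties for large $k$. As the sequence $(E_k)$ is arbitrary, the lemma follows. ∎

Let $G$ be the Bessel kernel, that is, the fundamental solution of $1-\Delta$. It is radially decreasing, and $G(x)\le C_\Omega G(2x)$ for $0<|x|\le\operatorname{diam}\Omega$. We recall three facts from [1, Chapter 2]:

- a compact set $F$ carries an equilibrium measure $e$, of mass $\operatorname{cap}F$, with $G*e\le1$;
- if a positive measure $e$ satisfies $G*e\le C$ on its support, then $e(E)\le C\operatorname{cap}E$ for all Borel sets $E$;
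- a Borel set of positive capacity contains a compact set of positive capacity.

The second lemma builds small sets which are everywhere thick. It adapts the construction of [7] to holes that must lie in a prescribed compact set.

**Lemma 3.2** *Let $n\ge2$, $0<\delta\le1$, and let $m$ be a positive measure with compact support $F\subset\Omega$ and $G*m\le1$. There are compact sets $E_k\subset F$ such that $\operatorname{cap}E_k\le2\delta\,m(F)$ and*

$$\liminf_{k\to\infty}\ \operatorname{cap}(E_k\cap O)\ge c\,\delta\,m(O) \tag{3.1}$$

*for every quasi-open Borel set $O$. The constant $c>0$ depends only on $n$ and $\Omega$.*

*Proof.-* Partition $\mathbb R^n$ into half-open cubes $Q$ of side $2^{-k}$, and keep those with $m(Q)>0$. We have

$$\tau_Q:=\delta\,m(Q)\le\operatorname{cap}(F\cap\overline Q).$$

Since $n\ge2$, the set $F\cap\overline Q$ is covered by finitely many closed balls of capacity at most $\tau_Q$. Add their traces on $F\cap\overline Q$ one at a time, and stop as soon as the union has capacity at least $\tau_Q$. By subadditivity we obtain a compact set $E_Q\subset F\cap\overline Q$ with $\tau_Q\le\operatorname{cap}E_Q\le2\tau_Q$. A multiple $e_Q$ of its equilibrium measure has mass $\tau_Q$ and satisfies $G*e_Q\le1$.

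Put $E_k=\bigcup_QE_Q$ and $e_k=\sum_Qe_Q$. Then $\operatorname{cap}E_k\le2\delta\,m(F)$. Since $e_Q$ is carried by $\overline Q$ and has mass $\delta\,m(Q)$, the measures $e_k$ converge weakly to $\delta m$.

Let $x\in\Omega$. The number of cubes with $\operatorname{dist}(x,Q)\le\operatorname{diam}Q$ is bounded by a constant $C_n$. For any other cube and $s,s'\in F\cap\overline Q$, we have $|x-s'|\le2|x-s|$, hence $G(x-s)\le C_\Omega G(x-s')$. For such a cube, $G*e_Q(x)\le C_\Omega\,\delta\,G*(m|_Q)(x)$. Summing over all cubes gives $G*e_k\le C_1:=C_n+C_\Omega$ in $\Omega$. Consequently $e_k(E)\le C_1\operatorname{cap}(E_k\cap E)$ for all Borel sets $E$.

Given $\varepsilon>0$, choose an open set $O'$ with $\operatorname{cap}O'\le\varepsilon$ such that $O\cup O'$ is open. Then

$$\delta\,m(O)\le\liminf_k e_k(O\cup O')\le C_1\liminf_k\operatorname{cap}(E_k\cap O)+C_1\varepsilon,$$

and (3.1) follows. ∎

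Let $\Pi$ be the set of all $p\in W'$ which satisfy (2.5) for some $\lambda\in[0,1]$, that is,

$$\Pi=W'\cap\big(-[0,1]Mu^*-N\big).$$

It is closed and convex. Our assumption on the control constraint is the following.

**(H2)** *If $p_k\in\Pi$ and $p_k\rightharpoonup p$ in $W'$, then the negative parts converge in capacity on the biactive set:*

$$\operatorname{cap}\{x\in Z_b:\ |p_k^-(x)-p^-(x)|>s\}\to0\qquad\forall s>0.$$

**Theorem 3.1** *Let $n\ge2$ and assume (H1) and (H2). If $[y^*,u^*]$ is a local solution of $(\mathcal P)$, or merely satisfies (B), there exist $\lambda\ge0$ and $\nu\in X'$, not both zero, $p\in W'$ and $\mu\in H^{-1}(\Omega)$ such that*

$$A^*p=\lambda(y^*-y_d)+\nu-\mu\quad\text{in }X', \tag{3.2}$$

$$(\lambda Mu^*+p,u-u^*)\ge0\quad\forall u\in U_{ad},\qquad\qquad\langle\nu,z\rangle\le0\quad\forall z\in\widehat K, \tag{3.3}$$

$$p\ge0\ \text{ q.e. on }Z,\qquad p=0\ \text{ q.e. on }Z_s, \tag{3.4}$$

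$$\langle\mu,z\rangle\ge0\quad\forall z\in\mathcal C. \tag{3.5}$$

*If (S) holds, one can take $\lambda=1$. Conversely, (3.2)-(3.5) with $\lambda=1$ implies (B). Thus, under (H1), (H2) and (S), the primal condition (B) is equivalent to strong stationarity.*

*Proof.-* Let $\Lambda$ be the set of all $(\lambda,\nu,p,\mu)\in\Gamma\times W'\times V'$ which satisfy (2.4), (2.5), $|p|_{W'}+|\mu|_{V'}\le R$ and $p=0$ q.e. on $Z_s$. It is convex, closed and bounded, hence weakly compact.

Let $\mathcal M$ be the set of positive measures $m$ with compact support in $Z_b$ and $G*m\le1$. These measures do not charge sets of capacity zero. For $m\in\mathcal M$, $z\in\mathcal C$ and $\varepsilon>0$, consider the subsets

$$\Lambda_m=\{p\ge0\ \ m\text{-a.e.}\},\qquad\Lambda_{z,\varepsilon}=\{\langle\mu,z\rangle\ge-\varepsilon\}$$

of $\Lambda$. They are convex and closed, hence weakly closed. We show that they have the finite intersection property.

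Take finitely many $m_i\in\mathcal M$ and finitely many pairs $(z_l,\varepsilon_l)$. Let $m\in\mathcal M$ be the average of the $m_i$. Choose $\delta\le1$ so small that Lemma 3.1 applies to each pair $(z_l,\varepsilon_l/R)$ and to all sets of capacity at most $2\delta\,m(\Omega)$. Let $E_k\subset Z_b$ be given by Lemma 3.2.

Theorem 2.2 with $\mathcal Q=\mathcal L_{E_k}^+$ provides $(\lambda_k,\nu_k,p_k,\mu_k)\in\Lambda$ such that $p_k\ge0$ q.e. on $E_k$ and $\mu_k\ge0$ on $\mathcal C_{E_k}$. By Lemma 3.1, $\langle\mu_k,z_l\rangle\ge-\varepsilon_l$. Along a subsequence, these quadruples converge weakly to some $(\lambda,\nu,p,\mu)$, which lies in every $\Lambda_{z_l,\varepsilon_l}$.

For $s>0$, the set $O=\{\tilde p<-s\}$ is quasi-open. Quasi-everywhere on $E_k\cap O$ we have $p_k^-=0$ and $p^->s$. Since $p_k\in\Pi$, assumption (H2) gives $\operatorname{cap}(E_k\cap O)\to0$ along the subsequence. By (3.1), $m(O)=0$. As $s$ is arbitrary, $p\ge0$ $m$-a.e., and the limit lies in every $\Lambda_{m_i}$ as well.

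By compactness, some $(\lambda,\nu,p,\mu)$ belongs to all the sets $\Lambda_m$ and $\Lambda_{z,\varepsilon}$. It satisfies (3.2), (3.3) and (3.5), and $(\lambda,\nu)\ne0$ because this pair is in $\Gamma$. If $Z_b\cap\{p<0\}$ had positive capacity, it would carry a nonzero equilibrium measure $m\in\mathcal M$. This is impossible, so (3.4) holds.

Finally, for any solution of (3.2)-(3.5) and any $h\in T$, the three terms on the right of (2.6) are nonnegative. Hence

$$\lambda j(h)+\langle\nu,S'(h)\rangle\ge0\qquad\forall h\in T.$$

If (S) holds and $\lambda=0$, then $\nu\neq0$ and $\langle\nu,S'(h_0)\rangle<0$, a contradiction. So $\lambda>0$, and we divide by it. If $\lambda=1$, the same inequality gives $j(h)\ge0$ whenever $S'(h)\in\widehat K$, which implies (B). ∎

We now verify (H2) for several classes of control constraints.

**Theorem 3.2** *Assume (H1). Then (H2) holds in each of the following cases.*

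*(i) There is an open set $\omega\subset\Omega$, containing $Z_b$ up to a set of capacity zero, such that the restrictions to $\omega$ of the elements of $N$ span a finite dimensional space.*

*(ii) $U_{ad}=\{u\in L^r(\Omega):Lu\in C\}$, where $L:V'\to Y$ is a compact linear operator into a Banach space, $C\subset Y$ is closed and convex, and $L\hat u\in\operatorname{Int}C$ for some $\hat u\in L^r(\Omega)$.*

*(iii) $n\ge2$, (B) and (S) hold, and $U_{ad}=\{u_a\le u\le u_b\}$. The bounds are measurable, with $u_a\le0$ and $u_b\ge\beta$ a.e., where $\beta\in H^1(\Omega)$ is positive q.e.*

*Proof.-* (i) The restrictions to $\omega$ of the elements of $\Pi$ span a finite dimensional space. Choose $\pi_1,\dots,\pi_l\in\Pi$ whose restrictions form a basis of it. If $p_k\rightharpoonup p$ in $\Pi$, then $p_k-p=\sum_ic_{k,i}\pi_i$ a.e. in $\omega$, with $c_{k,i}\to0$. Thus $p_k-p$ coincides q.e. on $Z_b$ with $\sum_ic_{k,i}\tilde\pi_i$. This sum tends to $0$ in $V$, hence in capacity.

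(ii) By the chain rule of convex analysis, $-p_k=\lambda_kMu^*+L^*\chi_k$, where $\chi_k$ is normal to $C$ at $Lu^*$. For some $\rho>0$,

$$\rho|\chi_k|_{Y'}\le\langle\chi_k,L(u^*-\hat u)\rangle=-(p_k+\lambda_kMu^*,u^*-\hat u).$$

So $(\chi_k)$ is bounded and $(L^*\chi_k)$ is relatively compact in $V$. The terms $\lambda_kMu^*$ belong to $W'$ and lie in a bounded segment. Hence $p_k\to p$ strongly in $W'$, and $\tilde p_k\to\tilde p$ in capacity.

(iii) We prove that every $p\in\Pi$ is nonnegative q.e. on $Z$. Recall that $\hat z=S'(h_0)$, and put $\eta_0=A\hat z-h_0$. Let $\delta$ be given by Lemma 3.1 for $\hat z$ and $\varepsilon=1/(2R)$. Let $E\subset Z$ be a Borel set with $\operatorname{cap}E\le\delta$, and let $z'$ be the corresponding function. Since $z'$ and $\hat z-z'$ belong to $\mathcal C$,

$$0\le\langle\eta_0,z'\rangle\le\langle\eta_0,\hat z\rangle=0.$$

Apply Theorem 2.2 with $\mathcal Q=\mathcal L_E^++\mathbb R_+\eta_0$. As $z'\in\mathcal C\cap\mathcal Q^\perp$, we get $\langle\mu,\hat z\rangle\ge-1/2$. Then (2.6), with $h=h_0$, gives $\lambda j(h_0)+\lambda-1\ge-1/2$, so that $\lambda>0$.

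Now (2.5) says that $u^*$ is the pointwise projection of $-p/(\lambda M)$ onto $[u_a,u_b]$. Therefore

$$\sigma:=\min\big((u^*)^+,\beta\big)=\min\big(p^-/(\lambda M),\beta\big)\quad\text{a.e.}$$

The function $\sigma$ does not depend on $E$. This formula shows that it is of class $H^1$ in $\Omega\setminus\overline D$ and vanishes q.e. on $E$. Since $n\ge2$, the set $Z$ is a countable union of such sets $E$. Hence $\sigma=0$ q.e. on $Z$.

Finally, let $p\in\Pi$ be arbitrary, with corresponding $\lambda\in[0,1]$. Almost everywhere on $\{p<0\}$ we have $u^*=u_b$ if $\lambda=0$, and $u^*=\min(p^-/(\lambda M),u_b)$ otherwise. In both cases $\min(p^-/M,\beta)\le\sigma$ a.e., hence q.e. in $\Omega\setminus\overline D$. Thus $p^-=0$ q.e. on $Z$. ∎

**Remark 3.1** Case (i), with $\omega=\Omega$, includes any finite family of linear equalities and inequalities. It also includes any finite family of differentiable convex inequalities with a Slater point, in particular the balls of $L^r(\Omega)$. The gradients of the constraints may be linearly dependent. With $\omega=\emptyset$, it includes every $U_{ad}$ when $Z_b$ has capacity zero.

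Case (ii) allows infinitely many active constraints. An example is $|(k_t,u)|\le1$ for all $t$ in a compact metric space, where $t\mapsto k_t\in V$ is continuous.

For the pointwise state constraint considered in [15], we obtain the following statement.

**Corollary 3.1** *Let $n\ge2$, $r>n/2$ and $K=\{y\in V:y\le y_b\}$. Let $[y^*,u^*]$ be a local solution such that $\psi,y_b,y^*\in C(\overline\Omega)$ and $y^*<y_b$ on $\partial\Omega$. Assume that $S(u_0)\le y_b-\tau$ for some $u_0\in U_{ad}$ and $\tau>0$, and that $U_{ad}$ has one of the forms described in Theorem 3.2. Then, for a suitable $D$, (3.2)-(3.5) holds with $\lambda=1$, and $\nu$ is a nonnegative measure supported in $\{y^*=y_b\}$.*

*Proof.-* Since $\psi\le y_b-\tau$, the set $\{y^*=y_b\}$ is a compact subset of $\Omega\cap\{y^*>\psi\}$. Choose a neighbourhood $F$ of it, which is the closure of an open set, and a smooth open set $D$, with $F\subset D$ and $\overline D\subset\Omega\cap\{y^*>\psi\}$. By (2.3), the pair $[y^*,u^*]$ remains a local solution when the state constraint is imposed on $F$ only.

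The space $X$ embeds in $C(F)$ [8, Theorem 8.24]. A convex combination of solutions of (1.2) is a supersolution, so $S$ is pointwise convex, as is also used in [15]. Hence

$$y^*+S'(u_0-u^*)\le S(u_0)\le y_b-\tau.$$

This gives (H1) and (S) for the modified constraint, and Theorems 3.1 and 3.2 apply. The set $\widehat K$ is the preimage in $X$ of $\{v\in C(F):v\le y_b-y^*\}$, whose interior meets the image of $X$. So the chain rule for normal cones gives the form of $\nu$. ∎

Under such control constraints, the system obtained in [15] is C-stationarity.

**Remark 3.2** Theorem 3.1 is not limited to upper bounds. Since $X$ embeds in $C(F)$ for compact $F\subset D$, (H1) allows two-sided bounds on $F$, for which the set of admissible controls need not be convex. For $r>n$ and Lipschitz coefficients $a_{ij}$, it also allows gradient bounds on $F$.

The quadratic form of $J$ matters only in Theorem 3.2 (iii). Theorem 3.1 and cases (i), (ii) hold for any $J$ which is Fréchet differentiable on $V\times L^r(\Omega)$, with $y^*-y_d$ and $Mu^*$ replaced by its partial derivatives.

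## 4 State Constraints without Interior Points

In this section we drop (H1) and work under the hypotheses of [4, Theorem 3.3]:

$$\psi=0,\qquad f=0,\qquad r=2,\qquad0\in K,\qquad0\in\operatorname{Int}U_{ad}. \tag{4.1}$$

We call $K$ *solid* if $y\in K$, $v\in V$ and $0\le v\le y$ imply $v\in K$. An example is $\{y\le y_b\}$ for any measurable $y_b\ge0$, even if $y_b$ touches the obstacle. Put

$$\mathcal F=\{y\in K:\ Ay\in L^2(\Omega),\ y\ge0,\ (y,\xi^*)=0\}.$$

**Theorem 4.1** *Assume (4.1) and let $[y^*,u^*]$ be a local solution of $(\mathcal P)$. There exists $q^*\in L^2(\Omega)$ such that*

$$q^*\in Mu^*+N,\qquad q^*\xi^*=0\ \text{ a.e.}, \tag{4.2}$$

$$(y^*-y_d,y-y^*)+(q^*,A(y-y^*))\ge0\qquad\forall y\in\mathcal F. \tag{4.3}$$

*If in addition $n\ge2$, $K$ is solid and $N$ spans a finite dimensional space, then $q^*$ can be chosen so that also*

$$q^*\le0\quad\text{a.e. on }Z. \tag{4.4}$$

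Here $q^*$ plays the role of $-p$. The first assertion follows from convex duality on one piece of the admissible set (see [3] for related multiplier rules). The new point is (4.4).

*Proof.-* Let $Z_0=\{\xi^*>0\}$ for the first assertion, and $Z_0=Z$ for the second. Let $\Xi$ be the cone of nonnegative functions of $L^2(\Omega)$ vanishing outside $Z_0$. As in Section 2, the set

$$\Gamma_0=\{(\lambda,\zeta)\in\mathbb R_+\times N:\ \lambda+(\zeta,u^*)=1\}$$

is convex and weakly compact. For $(y,\xi)\in\mathcal F\times\Xi$, put $z=y-y^*$ and $h=Ay-\xi-u^*$. We claim that

$$\max_{(\lambda,\zeta)\in\Gamma_0}\big[\lambda(g,z)+\lambda M(u^*,h)+(\zeta,h)\big]\ge0. \tag{4.5}$$

Suppose not. Then

$$(g,z)+M(u^*,h)<0,\qquad(\zeta,h)<0\quad\forall\zeta\in N\setminus\{0\}. \tag{4.6}$$

By the separation argument of Theorem 2.1, the second condition implies $u^*+th\in U_{ad}$ for small $t>0$.

If $Z_0=\{\xi^*>0\}$, the functions $y^*+tz$ and $(1-t)\xi^*+t\xi$ satisfy (1.4) for the control $u^*+th$. Hence $S(u^*+th)=y^*+tz\in K$, and (4.6) contradicts local optimality.

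If $Z_0=Z$, we first concentrate $\xi$. Let $\phi=(\phi_1,\dots,\phi_l)$ be a basis of the span of $N\cup\{u^*\}$. Almost every point of $Z$ is a density point of $Z$ and a Lebesgue point of $\phi$. So $\int\xi\phi\,dx$ belongs to the closed convex cone generated by the values of $\phi$ at these points. Approximate it by a finite sum $\sum_ic_i\phi(x_i)$ with $c_i\ge0$. Then spread each mass $c_i$ uniformly over the intersection of $Z$ with a small ball centred at $x_i$. Since $n\ge2$, this produces $\xi_k\in\Xi$, vanishing outside sets $E_k\subset Z$, with

$$\operatorname{cap}E_k\to0,\qquad\int\xi_k\phi\,dx\to\int\xi\phi\,dx.$$

Put $\eta_k=\xi_k-\xi^*$ and $h_k=Az-\eta_k\in L^2(\Omega)$. We have $z\in\mathcal C$ and $\eta_k\in\mathcal C^+$, and $\eta_k$ annihilates $\mathcal C_{E_k}$. Lemma 3.1 gives $z_k\in\mathcal C_{E_k}$ with $z_k\to z$ in $V$, and (2.1) gives $S'(Az_k-\eta_k)=z_k$. As $S'$ is Lipschitz, $S'(h_k)\to z$ in $V$.

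Moreover $\int h_k\phi\,dx\to\int h\phi\,dx$, and the unit sphere of $N$ is compact. By (4.6), we may fix $k$ such that $j(h_k)<0$ and $(\zeta,h_k)<0$ for all $\zeta\in N\setminus\{0\}$. For small $t>0$ we then have $u_t=u^*+th_k\in U_{ad}$ and

$$A(y^*+tz)=u_t+(1-t)\xi^*+t\xi_k\ge u_t.$$

Hence $0\le S(u_t)\le y^*+tz\in K$. Since $K$ is solid, $u_t$ is admissible, and $j(h_k)<0$ contradicts local optimality. This proves (4.5).

By the minimax theorem, one pair $(\lambda,\zeta)\in\Gamma_0$ makes the bracket in (4.5) nonnegative on all of $\mathcal F\times\Xi$. For $y=0$ and $\xi=0$ we have $h=-u^*$, so $\lambda=0$ would give the value $-1$. Thus $\lambda>0$, and $q^*=Mu^*+\zeta/\lambda$ satisfies

$$(g,y-y^*)+(q^*,Ay-\xi-u^*)\ge0\qquad\forall(y,\xi)\in\mathcal F\times\Xi.$$

The choice $\xi=\xi^*$ gives (4.3). The choice $y=y^*$ gives $(q^*,\xi^*)=0$ and $q^*\le0$ a.e. on $Z_0$. The remaining conclusions follow. ∎

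## 5 Counterexamples

In the three examples, $A=-\Delta$, $D=\emptyset$ and (4.1) holds. We prescribe $y^*\ge0$ and $g$, and we set $u^*=Ay^*$ and $y_d=y^*-g$. Then $\xi^*=0$ and $Z_b=Z$. For any control $u$, with $y=S(u)$,

$$J(y,u)-J(y^*,u^*)\ge I(u)+\frac M2|u-u^*|^2,\qquad I(u):=(g,y-y^*)+M(u^*,u-u^*).$$

When $K=V$, conditions (H1) and (S) hold, and every solution of (3.2)-(3.5) has $\nu=0$. We may then take $\lambda=1$.

**Example 5.1** *(Assumption (H2) cannot be removed.)* Let $\Omega$ be a ball of $\mathbb R^n$, $n\ge2$, let $0\le y^*\in C_c^\infty(\Omega)$ be nonzero, and let $K=V$. Take a constant $g=-\gamma$ such that $\kappa=\gamma\int y^*-M|u^*|^2>0$. Let $U_{ad}$ be the convex hull of $u^*$ and the ball $\{|w|\le\rho\}$.

For $u=(1-s)u^*+sw\in U_{ad}$, we have $|S(u)-(1-s)y^*|\le Cs\rho$. Hence $I(u)\ge s(\kappa-C'\rho)$, and $u^*$ is a global solution when $\rho$ is small.

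Let $z=A^{-1}\mathbf 1_Z\ge0$. Both (3.2), (3.5) with $q=-p$, and (4.3) with $q=q^*$, give $(g,z)+(q,Az)\ge0$. This means $\int_Zq\ge\gamma\int z>0$, so (3.4) and (4.4) are impossible. In particular, the assumption on $N$ in Theorem 4.1 cannot be removed either.

**Example 5.2** *(Theorem 3.1 fails for $n=1$, with two linear constraints.)* Let $\Omega=(-1,1)$, $K=V$ and $y^*=x^2(1-x^2)$, so that $Z=\{0\}$. With $\varepsilon=M/32$ and $\kappa>0$, put

$$p_1=-\kappa y^*-\varepsilon(1-x^2),\qquad p_2=p_1+2\varepsilon(1-|x|),\qquad g=-p_1'',$$

$$U_{ad}=\{u:\ (Mu^*+p_i,u-u^*)\ge0,\ i=1,2\}.$$

Since $(y^*,u^*)>0$, we have $0\in\operatorname{Int}U_{ad}$ for large $\kappa$. Assumption (H2) holds by Theorem 3.2 (i).

Let $u=u^*+h\in U_{ad}$ with $|h|$ small, and let $e=y-y^*$, so that $-e''=h+\xi$. The estimate $|e''|_{L^1}\le2|h|_{L^1}$ [5, Theorem 2.3] gives $|e'|_{L^\infty}^2\le8|h|^2$.

If $\xi=0$, then $I(u)=(Mu^*+p_1,h)\ge0$. Suppose $\xi\ne0$. Since $(y^*)'(\pm1)\neq0$, the zeros of $y$ in $\Omega$ lie in a small neighbourhood of $0$, where $p_2>0$. As $-p_2''=g+4\varepsilon\delta_0$,

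$$I(u)=(Mu^*+p_2,h)+(p_2,\xi)-4\varepsilon y(0)\ge-4\varepsilon y(0).$$

At a zero $x_0\in\Omega$ of $y$ we have $y(0)+y^*(x_0)=e(0)-e(x_0)\le|x_0|\,|e'|_{L^\infty}$ and $y^*(x_0)\ge x_0^2/2$. Hence $y(0)\le\frac12|e'|_{L^\infty}^2\le4|h|^2$, and $I(u)\ge-\frac M2|h|^2$. So $u^*$ is a local solution.

However, (3.5) forces $\mu\ge0$, and then (3.2) gives $p\le p_1$. Thus $p(0)\le-\varepsilon$, contrary to (3.4).

**Example 5.3** *(Some assumption on $K$ is needed.)* Take $\Omega$ and $y^*$ as in Example 5.1. Let $z=A^{-1}1>0$, $g=-1-MAu^*$, and

$$U_{ad}=\{u:(z,u-u^*)\le0\},\qquad K=\{\alpha y^*+\beta z:\ 0\le\alpha\le1,\ \beta\ge0\}.$$

Then $(z,u^*)=\int y^*>0$, so (4.1) holds. Moreover $N=\mathbb R_+z$, and $u^*=0$ a.e. on $Z$. For an admissible pair,

$$I(u)=-\int(y-y^*)\,dx-M(u^*,\xi).$$

If $\beta>0$, then $\xi=0$ and $\int(y-y^*)\,dx=(z,u-u^*)\le0$. If $\beta=0$ and $\alpha>0$, then $y\le y^*$ and $\xi$ vanishes outside $Z$. In both cases $I(u)\ge0$, so $u^*$ is a local solution.

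By (4.2), $q^*=Mu^*+\tau z$ with $\tau\ge0$. Inequality (4.3) with $y=y^*+z$ gives $\tau\ge1$, so (4.4) fails.

Likewise, (3.3) and (3.4) force $p=-\lambda Mu^*$. Testing (3.2) with $z$ gives

$$\lambda\int z\,dx=\langle\nu,z\rangle-\langle\mu,z\rangle,$$

where $\langle\nu,z\rangle\le0$ and $\mu$ is a nonnegative measure. Hence $\lambda=0$, $\mu=0$ and $p=0$, and then $\nu=0$. Thus solidity cannot be removed from Theorem 4.1, nor the interior point from (H1), even when $U_{ad}$ is a half-space.
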